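# Mapping Scrambled Nets to Empirical Datasets: Lower Bounds and the Near-Optimality of Recursive Bisection

Claude

*Autonomous unpublished manuscript*

**Abstract** Randomised quasi-Monte Carlo is usually applied to a non-uniform distribution, or to a dataset, by pushing $n$ scrambled Sobol' points through a mapping. This paper finds, up to logarithmic factors, the best worst-case variance that any such mapping can give. The data are $N$ draws from a positive $\beta$-Hölder density on $[0,1]^d$, $d\ge2$, either independent or from a stationary reversible Markov chain with a spectral gap. For $(\beta+1)$-Hölder integrands, and $n$ below $N$ by a logarithmic factor, the answer is

$$n^{-1}\big(n^{-2(\beta+1)/d}+N^{-2/d}\big).$$

The lower bound covers every mapping that reproduces the empirical distribution, from a cube of any fixed dimension, with or without importance weights. It already holds for affine integrands. The upper bound is attained by recursive bisection with more than $\beta+1$ Sobol' coordinates. When the density is known and $\beta<d-1$, bisection also has a strictly better worst-case rate than the inverse Rosenblatt transform.

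## 1 Introduction

Let $U_1,\dots,U_n$ be scrambled Sobol' points in $[0,1)^s$. The RQMC (randomised quasi-Monte Carlo) estimate $n^{-1}\sum_iF(U_i)$ of $\int F$ is unbiased. For smooth $F$ its variance is $O(n^{-3}(\log n)^{s-1})$ [14], against $O(n^{-1})$ for Monte Carlo. To estimate $\mathbb E[f(X)]$ for a non-uniform $X\in\mathbb R^d$, one takes $F=f\circ T$, where $T$ carries the uniform distribution to the law of $X$.

Xie, Giles and He [18] considered the case in which this law is available only through $N$ samples. Their motivating application has several independent low-dimensional MCMC datasets as inputs. They proposed two mappings onto a dataset, one by recursive bisection and one by the Hilbert curve. For the second they proved that, with i.i.d. data from a density bounded below and Lipschitz $f$, the mean square deviation from the dataset average is $O(n^{-1-2/d})$. They left the theory of bisection open for $d>1$. In their experiments both mappings kept pace with standard RQMC until the sampling error of the dataset took over.

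The question addressed here is how good such a mapping can possibly be. The exponent $1+2/d$ also appears for other geometric constructions [3, 8]. Faster rates are known for learned mappings under regularity conditions on the mapping [5, 9, 19]. Continuity and consistency properties of the bisection mapping are studied in [12, 20]. Point sets built directly for a given measure have their own worst-case theory [1, 10, 17]. We know of no published variance lower bound that applies to all mappings.

We prove three things for scrambled Sobol' points of any fixed dimension $s$.

1. For data from any bounded density on the cube, every mapping that reproduces the dataset has variance at least $c\,n^{-1}N^{-2/d}$ for some affine integrand. This holds with high probability when $n(\log N)^s\le cN$ (Theorem 1).
2. For some positive $\beta$-Hölder densities, every mapping that reproduces the density has variance at least $n^{-1-2(\beta+1)/d}$, up to logarithms, for some affine integrand (Theorem 2).
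3. For every positive $\beta$-Hölder density on the cube and every $(\beta+1)$-Hölder integrand, recursive bisection attains the sum of these two rates up to logarithms, provided $s>\beta+1$ (Theorem 3).

The statements about data assume a Bernstein inequality, which covers independent samples and stationary reversible chains with a spectral gap.

The lower bounds come from a counting argument. A mapping with small variance is described by about $n$ numbers, whereas a random dataset or a rough density needs more. The upper bound rests on two properties of bisection: it gains one derivative over the density, and it depends smoothly on the binary digits of its argument.

Section 2 proves the lower bounds. Section 3 analyses recursive bisection, for one dataset and for several. Section 4 combines the bounds and compares the competing schemes, and Section 5 concludes. Four auxiliary lemmas are in the Appendix.

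## 2 QMC Sampling

Throughout, $d\ge2$, $|x|$ is the maximum norm, and $W_1$ is the Wasserstein distance for this norm. For $\beta>0$, the space $C^\beta$ consists of the functions on $[0,1]^d$ whose derivatives of order $\lceil\beta\rceil-1$ are Hölder continuous with exponent $\beta+1-\lceil\beta\rceil$. The space $C^0$ consists of the continuous functions. We write

$$r=\beta+1 .$$

Positive constants $c,C$ may change from line to line. They never depend on $n$, $N$ or the mapping.

### 2.1 Datasets

Let $X_1,\dots,X_N\in[0,1]^d$ be random points, with $N=2^M\ge2$ and empirical measure $\mu_N$. We assume that there are a probability measure $\mu$ and a constant $\kappa$ such that, for every Borel set $A$ and every $z>0$,

$$\mathbb P\Big[\,|\mu_N(A)-\mu(A)|>\sqrt{\kappa z\,\mu(A)/N}+\kappa z/N\Big]\le2e^{-z}. \tag{1}$$

For independent draws from $\mu$, this is Bernstein's inequality. For a stationary reversible Markov chain with invariant law $\mu$ and a spectral gap, it holds with $\kappa$ proportional to the inverse of the gap [15]. Repeated points, as produced by Metropolis rejections, are allowed.

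### 2.2 Mapping of QMC Points

A *design* is a family of random points $U_1,\dots,U_n$, $n\ge2$, each uniform on $[0,1)^s$, which is independent of the data. Write $\mathbb V_n[F]$ for the variance of $n^{-1}\sum_iF(U_i)$. The design has *rank at most* $\Lambda$ if some subspace $\mathcal V\subset L^2([0,1)^s)$ of dimension at most $\Lambda$ satisfies

$$n\,\mathbb V_n[F]\ge\tfrac12\operatorname{dist}_{L^2}(F,\mathcal V)^2\qquad\text{for all }F\in L^2. \tag{2}$$

By Lemma 2 in the Appendix, the first $n=2^m$ Sobol' points with Owen's scrambling have rank at most

$$\Lambda_m=C\,2^m m^{s-1}, \tag{3}$$

where $C\ge1$ depends on $s$. By Lemma 3, stratified sampling and Latin hypercube sampling have rank $O(n)$.

A *sampler* is a pair $(T,w)$, where $T:[0,1)^s\to[0,1]^d$ is measurable and $w\in L^2$ satisfies $w\ge0$ and $\int w=1$. Its *law* $\nu$ is defined by $\int f\,d\nu=\int w\,f(T)\,du$, and its estimate is

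$$\hat\mu_n=\frac1n\sum_{i=1}^nw(U_i)\,f(T(U_i)).$$

Ordinary mappings have $w=1$, and general $w$ allows importance sampling. A sampler may depend in any way on the data, on $\mu$ and on the distribution of the design. It may not depend on the realised points $U_i$.

A sampler is *exact for the dataset* if $\nu=\mu_N$. Then $\hat\mu_n$ is unbiased for the dataset average. Following [18], we call its variance given the data the (mean square) *selection error*.

We test samplers only on $f_0=1$ and $f_j(x)=x_j$, $j=1,\dots,d$. Set

$$\mathcal E(T,w)^2=n\sum_{j=0}^d\mathbb V_n\big[w\,f_j(T)\big].$$

### 2.3 Error Analysis for Arbitrary Mappings

We first show that few measures are close to the law of a good sampler. The passage from linear approximation to metric entropy is a classical idea, see for example [4].

**Lemma 1.** *Let the design have rank at most $\Lambda$, and let $0<\varepsilon\le1/2$. Let $\xi$ be a random probability measure on $[0,1]^d$, and $\xi'$ an independent copy. Outside an event of probability at most*

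$$(5/\varepsilon)^{(d+1)\Lambda}\;\mathbb P\big[W_1(\xi,\xi')\le20\varepsilon\big]^{1/2},$$

*every sampler satisfies $\mathcal E(T,w)+W_1(\nu,\xi)>\varepsilon$.*

*Proof.* Associate with a sampler the function $H=(w,wT)$, with values in $\mathbb R^{d+1}$. Then $\|H\|_1:=\int|H|=1$.

Consider two samplers and a 1-Lipschitz $\phi$ with $\phi(0)=0$. Since $|\phi|\le1$ and $|T'|\le1$,

$$|w\phi(T)-w'\phi(T')|\le w|T-T'|+|w-w'|\le|wT-w'T'|+2|w-w'|.$$

By Kantorovich duality,

$$W_1(\nu,\nu')\le3\|H-H'\|_1. \tag{4}$$

Suppose $\mathcal E(T,w)\le\varepsilon$, and let $G$ be the componentwise orthogonal projection of $H$ onto $\mathcal V$. By (2), $\|H-G\|_1\le2\varepsilon$, and so $\|G\|_1\le2$. By the volume bound for covering numbers, the ball of radius 2 in $(\mathcal V^{d+1},\|\cdot\|_1)$ is covered by at most $(5/\varepsilon)^{(d+1)\Lambda}$ balls of radius $\varepsilon$. If the projections of two such samplers lie in the same ball, then $\|H-H'\|_1\le6\varepsilon$, and (4) gives $W_1(\nu,\nu')\le18\varepsilon$.

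The measures within distance $\varepsilon$ of the law of such a sampler are therefore covered by $(5/\varepsilon)^{(d+1)\Lambda}$ closed sets of diameter at most $20\varepsilon$. For each of these sets $\mathcal S$,

$$\mathbb P[\xi\in\mathcal S]^2=\mathbb P[\xi,\xi'\in\mathcal S]\le\mathbb P[W_1(\xi,\xi')\le20\varepsilon].$$

A union bound completes the proof. □

Our first application takes $\xi$ to be the empirical measure. Two independent datasets are kept apart by the neighbourhood argument of Dudley [7].

**Theorem 1.** *Assume (1), and assume that every ball of radius $h$ has $\mu$-measure at most $A_0h^{d_0}$, where $d_0>0$. There is $c=c(d,d_0,A_0,\kappa)>0$ with the following property. If the design has rank at most $\Lambda$ and $\Lambda\log N\le cN$, then with probability at least $1-2e^{-cN}$ every sampler satisfies*

$$\mathcal E(T,w)+W_1(\nu,\mu_N)\ge c\,N^{-1/d_0}. \tag{5}$$

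*In particular, every sampler that is exact for the dataset has selection error at least $c^2(d+1)^{-1}n^{-1}N^{-2/d_0}$ for one of $f_0,\dots,f_d$.*

*Proof.* Put $h=(4A_0N)^{-1/d_0}$. Since necessarily $A_0\ge1$, we have $h\le1$. Let $A$ be the union of the balls of radius $h$ around the data points, so that $\mu(A)\le1/4$.

Let $\mu_N'$ be the empirical measure of an independent copy of the dataset. Conditionally on $A$, apply (1) to $\mu'_N$ with $z=N/(16\kappa)$. With probability at least $1-2e^{-N/(16\kappa)}$,

$$\mu_N'(A)\le\tfrac14+\tfrac18+\tfrac1{16}<\tfrac12 .$$

In that case $W_1(\mu_N,\mu_N')>h/2$.

Now use Lemma 1 with $\xi=\mu_N$ and $\varepsilon=h/40$. The exceptional probability is at most

$$\sqrt2\,\exp\big(C\Lambda\log N-N/(32\kappa)\big).$$

This is at most $2e^{-cN}$ when $c$ is small and $\Lambda\log N\le cN$. □

One may take $d_0=d$ for any bounded density, however smooth, and $d_0=2$ for uniform data on a sphere in three dimensions.

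Our second application gives an obstruction which remains when the density is known. The bump construction is the usual one for Wasserstein lower bounds, as in [11].

**Theorem 2.** *For each $\beta\ge0$ there are $c>0$ and a random density $\rho$, with $\frac12\le\rho\le\frac32$ and uniformly bounded $C^\beta$ norm, with the following property. Let $\mu$ have density $\rho$, and let the design have rank at most $\Lambda$, where $\Lambda\ge2$. With probability at least $1-e^{-\Lambda}$ over $\rho$, every sampler satisfies*

$$\mathcal E(T,w)+W_1(\nu,\mu)\ge c\,\Lambda^{-r/d}(\log\Lambda)^{-2-r/d}. \tag{6}$$

*Proof.* Fix a nonzero $\psi\in C_c^\infty((0,1)^d)$ with $\int\psi=0$. Let $\psi_{\ell,i}(x)=\psi(2^\ell x-i)$ for $i\in\{0,\dots,2^\ell-1\}^d$. With independent fair signs $\sigma_{\ell,i}$, define

$$\rho=1+c_0\sum_{\ell\ge1}\ell^{-2}\,2^{-\ell\beta}\sum_i\sigma_{\ell,i}\psi_{\ell,i}.$$

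Each function $2^{-\ell\beta}\sum_i\sigma_{\ell,i}\psi_{\ell,i}$ has $C^\beta$ norm at most $C$. Hence $\rho$ has the stated bounds if $c_0$ is small.

Fix $\ell$ and condition on the signs at all other levels. Let $\mu'$ be obtained by redrawing the signs at level $\ell$. The function $c\,2^{-\ell}\sum_i\sigma_{\ell,i}\psi_{\ell,i}$ is 1-Lipschitz. Integrating it against $\mu-\mu'$ gives

$$W_1(\mu,\mu')\ge c\,\ell^{-2}2^{-\ell r}\cdot2^{-d\ell}\,\#\{i:\sigma_{\ell,i}\ne\sigma'_{\ell,i}\}.$$

By Hoeffding's inequality, more than a quarter of the signs differ, except with probability at most $\exp(-2^{d\ell}/8)$.

Apply Lemma 1 conditionally, with $\varepsilon=c_1\ell^{-2}2^{-\ell r}$ and $c_1$ small. The exceptional probability is at most $\exp(C\Lambda\ell-2^{d\ell}/16)$. Take the least $\ell$ with $2^{d\ell}\ge C_1\Lambda\log\Lambda$. Then $\ell\le C(\log C_1+\log\Lambda)$, so for large $C_1$ the exceptional probability is at most $e^{-\Lambda}$. The resulting $\varepsilon$ has the order stated in (6). □

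For scrambled Sobol' points, $\sum_{m\ge1}e^{-\Lambda_m}<1$. Thus a single density satisfies (6) for all $n=2^m$ at once.

## 3 Sorting the Dataset via Recursive Bisection

Let $\omega=(\omega_1,\omega_2,\dots)$ be a sequence of bits. A *chain* for $\omega$ is a sequence of closed boxes $[0,1]^d=B_0\supset B_1\supset\cdots$ formed as follows. At step $i$, the box $B_{i-1}$ is cut orthogonally to the coordinate $j\equiv i\pmod d$. The lower part is kept if $\omega_i=0$, and the upper part if $\omega_i=1$.

For a positive Hölder density $\rho$, the *exact chain* makes each cut at the median of $\rho$ restricted to the current box. By Lemma 4(a), its sides have order $2^{-i/d}$, so it shrinks to a point $\tau_\rho(\omega)$. All boxes of depth $i$ have mass $2^{-i}$. Hence $\tau_\rho$ carries fair bits to the density $\rho$.

For a dataset, each step splits the current points into two equal halves according to coordinate $j$, with ties broken arbitrarily. The cut is placed between the two middle values. After $M$ steps one point $\tau_N(\omega)$ remains.

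A point $u\in[0,1)^s$ is turned into bits by interleaving:

$$\omega_{(k-1)s+j}=k\text{-th binary digit of }u_j. \tag{7}$$

In this way $\tau_\rho$ and $\tau_N$ become mappings on $[0,1)^s$, and $(\tau_N,1)$ is exact for the dataset. For $s=d$ this is the method of [18]. When $s$ is a multiple of $d$, it is that method driven by Dick's interlaced scrambled nets [6].

Set

$$\delta_N=\begin{cases}(\log N)^{3/2}N^{-1/2},&d=2,\\ (\log N/N)^{1/d},&d\ge3.\end{cases}$$

**Theorem 3.** *Let $\beta>0$, let $\mu$ have a density $\rho\in C^\beta$ with $\min\rho>0$, and let $\|f\|_{C^r}\le1$. Let the design be a scrambled $(t,m,s)$-net in base 2 with $s>r$. Then*

$$\mathbb V_n[f\circ\tau_\rho]\le C\,n^{-1-2r/d}. \tag{8}$$

*If the data satisfy (1), then with probability at least $1-N^{-2}$,*

$$\sup_\omega|\tau_N(\omega)-\tau_\rho(\omega)|\le C\delta_N \tag{9}$$

*and*

$$\mathbb V_n[f\circ\tau_N]\le C\,n^{-1}\big(n^{-2r/d}+\delta_N^2\big). \tag{10}$$

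*The bound (10) also holds in expectation. The constant depends only on $d,s,t,\beta,\kappa$, $\min\rho$ and $\|\rho\|_{C^\beta}$.*

The proof uses the Haar projections $\Delta_{\mathbf k}$, the tail norms $R_\ell$, the bit differences $\partial_S$ and the norm $\|\cdot\|_*$, all defined in the Appendix.

*Proof.* Write $F=f\circ\tau_\rho$ and $\gamma=\min(\beta,1)$.

*Step 1: local polynomial models.* Let $L\ge L_0$, where $L_0$ is a large constant, and put $h=2^{-L}$. Let $Q$ be the box of depth $dL$ in the exact chain. Its sides have order $h$.

Let $P_Q$ and $p_Q$ be the Taylor polynomials of $f$ and $\rho$ at the lower corner $x_Q$ of $Q$, of degrees $\lceil r\rceil-1$ and $\lceil\beta\rceil-1$. On $Q$,

$$|f-P_Q|\le Ch^r,\qquad|\rho-p_Q|\le Ch^\beta. \tag{11}$$

In particular, $p_Q$ is bounded below and uniformly Lipschitz on $Q$.

Define a modified chain which follows the exact chain down to $Q$ and then cuts at the medians of $p_Q$. By Lemma 4(a), applied to $p_Q$, it is regular. By (11), its cuts after step $dL$ have $\rho$-errors $O(h^\beta)$. Lemma 4(b) shows that, at every depth, its faces differ from those of the exact chain by at most

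$$C\sum_{i>dL}2^{-i/d}h^\beta\le Ch^r. \tag{12}$$

This is where one derivative is gained. Let $F_L(\omega)$ be the value of $P_Q$ at the limit of the modified chain. By (11) and (12), $|F-F_L|\le Ch^r$.

*Step 2: successive models.* Fix the first $d(L+1)$ bits. Let $Q'$ and $\tilde Q$ be the boxes of this depth in the exact and modified chains. Both lie in $Q$. Let $A'$ and $\tilde A$ be the coordinatewise increasing affine maps of $[0,1]^d$ onto them. By (12), $|A'-\tilde A|\le Ch^r$ on the cube. Put

$$P'=P_{Q'}\circ A',\quad p'=\frac{p_{Q'}\circ A'}{\rho(x_Q)},\qquad\tilde P=P_Q\circ\tilde A,\quad\tilde p=\frac{p_Q\circ\tilde A}{\rho(x_Q)}.$$

Median cuts commute with these affine maps and do not depend on the normalisation of the density. As functions of the remaining bits, therefore,

$$F_{L+1}=P'\circ\tau_{p'},\qquad F_L=\tilde P\circ\tau_{\tilde p}.$$

Let $\bar P=\tilde P-f(x_Q)$. Using (11) and $r\gamma\ge\beta$, we find in the supremum norm on the cube

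$$\|P'-\tilde P\|\le Ch^r,\qquad\|\bar P\|\le Ch,\qquad\|p'-\tilde p\|\le Ch^\beta,\qquad\|p'-1\|+\|\tilde p-1\|\le Ch^\gamma.$$

For large $L_0$, Lemma 5 applies to both terms of

$$F_{L+1}-F_L=(P'-\tilde P)\circ\tau_{p'}+\big(\bar P\circ\tau_{p'}-\bar P\circ\tau_{\tilde p}\big).$$

It gives $\|F_{L+1}-F_L\|_*\le Ch^r+Ch\cdot h^\beta\le Ch^r$, as a function of the remaining bits. In the same way, $\|F_{L_0}\|_*\le C$ once the first $dL_0$ bits are fixed.

Put $G_{L_0}=F_{L_0}$, and $G_L=F_L-F_{L-1}$ for $L>L_0$. Then $F=\sum_LG_L$ uniformly. A difference in one of the first $dL$ bits costs at most a factor 2. Hence, for every set $S$ of at most $s$ indices,

$$\|\partial_SG_L\|_\infty\le C\,2^{-Lr}\prod_{i\in S}\min\big(1,2^{L-i/d}\big). \tag{13}$$

*Step 3: Haar coefficients.* For $k\ge1$, the operator $E_k-E_{k-1}$ in coordinate $j$ equals $(\omega_i-\frac12)E_k\partial_i$, where $i=(k-1)s+j$. Thus

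$$\|\Delta_{\mathbf k}G\|_\infty\le\|\partial_SG\|_\infty,\qquad S=\{(k_j-1)s+j:k_j\ge1\}.$$

With $y_j=k_j-dL/s$, (13) gives

$$\|\Delta_{\mathbf k}G_L\|_\infty\le C\,2^{-Lr}\,2^{-(s/d)\sum_j(y_j)_+}. \tag{14}$$

Fix $s'$ with $r<s'<s$, and suppose $|\mathbf k|_1>\ell\ge dL$. Then $\sum_jy_j>\ell-dL\ge0$. So $\sum_j(y_j)_+$ is at least $\ell-dL$, and also at least $\frac12\sum_j|y_j|$. Therefore

$$\|\Delta_{\mathbf k}G_L\|_\infty\le C\,2^{-Lr-s'(\ell/d-L)}\prod_j2^{-(s-s')|y_j|/(2d)}.$$

The last product is square summable over $\mathbf k$, uniformly in $L$. For $dL>\ell$ we use instead $R_\ell(G_L)\le\|G_L\|_\infty\le C2^{-Lr}$. Together these give

$$R_\ell(F)\le C\sum_{L\le\ell/d}2^{-Lr-s'(\ell/d-L)}+C\sum_{L>\ell/d}2^{-Lr}\le C\,2^{-r\ell/d}. \tag{15}$$

Lemma 2 now yields (8).

*Step 4: the dataset.* This step is a multiscale matching argument in the spirit of [2]. Apply (1) with $z=\log(2N^2(N+1)^{2d})$ to all closed boxes with corners on the grid of mesh $1/N$. Any open or closed box lies between two such boxes (the inner one possibly empty) whose $\mu$-measures differ by $O(1/N)$. So, with probability at least $1-N^{-2}$, all open or closed boxes $B$ satisfy

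$$|\mu_N(B)-\mu(B)|\le\sqrt{\eta\,\mu(B)}+\eta,\qquad\eta=C\log N/N. \tag{16}$$

Let $(\tilde B_i)$ be the chain of the dataset for $\omega$. The $N2^{-i}$ points remaining at depth $i$ lie in $\tilde B_i$, and they include every data point in its interior. Hence

$$\mu_N(\operatorname{int}\tilde B_i)\le2^{-i}\le\mu_N(\tilde B_i).$$

By (16), $|2^i\mu(\tilde B_i)-1|\le3\sqrt{\eta2^i}$ whenever $\eta2^i\le1$.

Let $J$ be the largest integer with $\eta2^J\le c_2$, where $c_2$ is a small constant. Then $J\le M$. If $J<1$, then $N$ is bounded and (9) is trivial. Otherwise, the $\rho$-errors of the first $J$ cuts satisfy $|e_i|\le C\sqrt{\eta2^i}$, and $\sum_{i\le J}|e_i|\le1/4$. Both parts of Lemma 4 apply, and they give

$$|\tau_N(\omega)-\tau_\rho(\omega)|\le C2^{-J/d}+C\sqrt\eta\sum_{i\le J}2^{i(1/2-1/d)}\le C\delta_N.$$

This is (9).

Finally, $R_\ell(f\circ\tau_N)\le R_\ell(F)+\|f\circ\tau_N-F\|_\infty$. So (10) follows from (9), (15) and Lemma 2. On the exceptional event the variance is at most $C/n$, which gives the bound in expectation. □

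The application behind [18] uses several datasets at once. The exponents then depend on the dimension of one dataset, and not on the total dimension.

**Theorem 4.** *Consider $K$ datasets of size $N$ in $[0,1]^d$, each satisfying (1) for a positive density in $C^\beta$, $\beta>0$. Suppose $f(x^{(1)},\dots,x^{(K)})$ has continuous mixed derivatives up to order $\lceil r\rceil$ in each block. Take a scrambled $(t,m,Ks)$-net in base 2 with $s>r$, and give $s$ coordinates to the bisection mapping of each dataset. The estimate is unbiased for the average of $f$ over all $N^K$ combinations of data points, and its expected selection error is at most*

$$C\,n^{-1}\big(n^{-2r/d}(\log n)^{Ks-1}+\delta_N^2\big).$$

*Proof.* Each net point is uniform on $[0,1)^{Ks}$, which gives unbiasedness. Sum (14) over $L$, using $\sum_j(y_j)_+\ge(|\mathbf k|_1-dL)_+$ and $s>r$. For any $g\in C^r$ this gives

$$\|\Delta_{\mathbf k}(g\circ\tau_\rho)\|_\infty\le C\,2^{-r|\mathbf k|_1/d}\|g\|_{C^r}. \tag{17}$$

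For fixed $u$, the functional $g\mapsto\Delta_{\mathbf k}(g\circ\tau_\rho)(u)$ is integration against a finite signed measure. It therefore commutes with differentiation in the other blocks.

Let $F$ be $f$ composed with the $K$ mappings $\tau_\rho$. Applying (17) one block at a time gives $\|\Delta_{\mathbf k}F\|_\infty\le C2^{-r|\mathbf k|_1/d}$ for all $\mathbf k\in\mathbb N_0^{Ks}$. Hence

$$R_\ell(F)^2\le C(\ell+1)^{Ks-1}2^{-2r\ell/d}.$$

Now pass to the mappings $\tau_N$ by (9), as at the end of Step 4. □

## 4 Comparison of Sampling Schemes

We first show that, in the worst case, no mapping improves on (10) by more than a logarithmic factor.

**Theorem 5.** *Fix $\beta>0$ and $s\ge1$, and use $n=2^m\ge2$ scrambled Sobol' points in dimension $s$. There are a density $\rho\in C^\beta$ with $\frac12\le\rho\le\frac32$, and an exponent $b$, with the following property. Suppose the data satisfy (1) for this density, and $n(\log N)^s\le cN$. Then, with probability $1-O(N^{-2})$, every sampler that is exact for the dataset has selection error at least*

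$$c\,(\log N)^{-b}\;n^{-1}\big(n^{-2r/d}+N^{-2/d}\big)$$

*for one of $f_0,\dots,f_d$.*

*Proof.* Take a density satisfying (6) for all $m$. By Theorem 1 and (3), $\mathcal E\ge cN^{-1/d}$. The mappings $\tau_N$ and $\tau_\rho$ couple $\mu_N$ and $\mu$, so (9) gives

$$W_1(\mu_N,\mu)\le C\delta_N\le C(\log N)^{3/2}\,\mathcal E.$$

Note that (9) does not involve the design. Inserting this into (6) with $\nu=\mu_N$ yields $\mathcal E\ge c\,n^{-r/d}(\log N)^{-b/2}$ for a suitable $b$. Combine the two lower bounds on $\mathcal E$. □

**The required sample size.** The sampling error of the dataset has mean square of order $1/N$. Let $n^*$ be the smallest sample size at which the selection error falls to this level. By Theorems 3 and 5, for the best exact mapping and in the worst case over positive $C^\beta$ densities and $C^{\beta+1}$ integrands,

$$n^*=N^{\max\left\{\frac{d}{d+2\beta+2},\ 1-\frac2d\right\}}\quad\text{up to logarithmic factors.} \tag{18}$$

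**Standard RQMC.** Let $\rho$ be smooth and positive, $f$ smooth and $s=d$. Theorem 3 applies with every $\beta<d-1$, and gives selection error $O(n^{-3+\epsilon}+n^{-1}\delta_N^2)$ for every $\epsilon>0$.

For $d\le3$ we have $n^{-1}N^{-2/d}\le n^{-3}+N^{-1}$. So, up to a factor $N^\epsilon$, bisection follows the standard RQMC rate until the plateau at $1/N$. This is the behaviour reported in [18].

For $d\ge4$, no exact mapping behaves in this way, even for uniform data. Standard RQMC reaches variance $1/N$ at $n\approx N^{1/3}$, whereas Theorem 1 requires $n\ge cN^{1-2/d}$.

**The Hilbert curve.** Take $N$ to be a large constant multiple of $n(\log n)^s$ in Theorem 1. This shows that the exponent in the bound $O(n^{-1-2/d})$ of [18] is the best possible for a bound that is uniform in $N$.

**The inverse Rosenblatt transform.** For a known density, the standard mapping inverts successive conditional distribution functions. For $\beta<d-1$ we have $\beta/(d-1)<(\beta+1)/d$. The next result and (8) therefore show that this mapping can be worse than bisection by a power of $n$.

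**Theorem 6.** *Let $0<\beta<d-1$, and use $n=2^m\ge2$ scrambled Sobol' points with $s=d$. There is a density $\rho\in C^\beta$ with $\frac12\le\rho\le\frac32$ whose inverse Rosenblatt transform $T$, taken in the order $x_1,\dots,x_d$, satisfies*

$$\mathbb V_n[T_d]\ge c\,n^{-1-2\beta/(d-1)}(\log n)^{-4}.$$

*Proof.* Write $x=(x',x_d)$, and take $\rho(x)=1+\phi(x')(2x_d-1)$ with

$$\phi(x')=\tfrac14\sum_{\ell\ge1}\ell^{-2}2^{-\ell\beta}\prod_{j<d}\sin(2^\ell\pi x_j).$$

The marginal of $x'$ is uniform. Hence $T(u)=(u',T_d(u))$ and $\int T_d\,du_d=\frac12+\phi(u')/6$.

The function $\prod_{j<d}\operatorname{sign}\sin(2^\ell\pi u_j)$ is a unit vector in the range of $\Delta_{(\ell,\dots,\ell,0)}$. A square wave has only odd harmonics, so the inner product of this function with $T_d$ is $(2/\pi)^{d-1}\ell^{-2}2^{-\ell\beta}/24$. Take the least $\ell$ with $(d-1)\ell>m+t+s$, and apply Lemma 2. □

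**Joint selection.** Repeated halving by low-discrepancy colourings selects $n$ data points with squared error $O(n^{-2}(\log n)^{2d-1})$ for integrands of bounded Hardy–Krause variation [1]. It reaches the plateau at $n\approx N^{1/2}$. By Theorem 1, for bounded densities in dimension $d\ge5$, every exact mapping of scrambled Sobol' points needs polynomially more points than this.

## 5 Conclusions

Mapping scrambled Sobol' points to a dataset is subject to two limits, one set by the roughness of the density and one by the spacing of the data. For positive Hölder densities on a cube, recursive bisection meets both up to logarithmic factors. It needs no density estimate, and only an upper bound on $\beta$ in order to choose $s$. In this setting no exact mapping, whether obtained from optimal transport or from a trained model, has better worst-case exponents.

The logarithmic factors in the two bounds do not match. The upper bound needs a density bounded below on a box, so it does not cover the unbounded or spherical examples in [18]. The lower bounds need a design of small rank. They do not apply to points randomised by a single common shift, or to methods that choose the $n$ data points jointly. For inexact mappings they give only the trade-offs (5) and (6).

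## Appendix

Let $E_k$ average a function on $[0,1)$ over the dyadic intervals of length $2^{-k}$, and let $E_{-1}=0$. For $\mathbf k\in\mathbb N_0^s$ put $|\mathbf k|_1=\sum_jk_j$, and define

$$\Delta_{\mathbf k}=\bigotimes_{j=1}^s(E_{k_j}-E_{k_j-1}),\qquad R_\ell(F)^2=\sum_{|\mathbf k|_1>\ell}\|\Delta_{\mathbf k}F\|_2^2.$$

The $\Delta_{\mathbf k}$ are mutually orthogonal projections which sum to the identity. So $R_\ell(F)$ is the distance from $F$ to a subspace of dimension at most $2(\ell+1)^{s-1}2^\ell$.

**Lemma 2.** *A scrambled $(t,m,s)$-net in base 2 satisfies*

$$n\,\mathbb V_n[F]\le2^{t+s}R_{m-t}(F)^2.$$

*For some $t$ depending only on $s$, the first $2^m$ scrambled Sobol' points satisfy*

$$n\,\mathbb V_n[F]\ge R_{m+t+s}(F)^2.$$

*Proof.* Owen's formula [13] states that $n\mathbb V_n[F]=\sum_{\mathbf k\ne0}\Gamma_{\mathbf k}\|\Delta_{\mathbf k}F\|_2^2$, where

$$\Gamma_{\mathbf k}=\frac1n\sum_{i,i'}\ \prod_{j:\,k_j\ge1}\big(2I_{ii'j}(k_j)-I_{ii'j}(k_j-1)\big).$$

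Here $I_{ii'j}(k)$ indicates that the unscrambled points $i$ and $i'$ share their first $k$ digits in coordinate $j$. A diagonal pair contributes 1. Any pair contributes at most 1 in absolute value. It contributes only if both points lie in one dyadic box with sides $2^{-(k_j-1)_+}$, whose volume is at most $2^{s-|\mathbf k|_1}$.

If $|\mathbf k|_1\le m-t$, the net integrates $\Delta_{\mathbf k}F$ exactly, so $\Gamma_{\mathbf k}=0$. Otherwise each such box holds at most $2^{t+s}$ points, so $\Gamma_{\mathbf k}\le2^{t+s}$. This proves the upper bound.

For the lower bound we use the fact that the Sobol' sequence, as a generalised Niederreiter sequence, is a $(0,\mathbf e,s)$-sequence [16]. Here $e_j$ is the degree of its $j$-th polynomial. This means that a dyadic box with sides $2^{-k_j}$, where $e_j$ divides $k_j$, contains exactly one of the first $2^{|\mathbf k|_1}$ points.

Put $t=\sum_j(e_j-1)$. Rounding each $k_j$ down to a multiple of $e_j$ shows that a dyadic box of volume at most $2^{-m-t}$ contains at most one of the first $2^m$ points. For $|\mathbf k|_1>m+t+s$, therefore, only diagonal pairs contribute, and $\Gamma_{\mathbf k}=1$. □

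**Lemma 3.** *Suppose that two design points with uniformly chosen distinct indices have joint density $g$. Then the rank is at most $1+4(n-1)^2\int(g-1)^2$.*

*Proof.* We may assume that the integral is finite. Let $\mathcal K$ be the self-adjoint operator with kernel $(n-1)(g-1)$. It annihilates constants. For centred $F$,

$$n\mathbb V_n[F]=\langle F,(I+\mathcal K)F\rangle\ge0.$$

At most $4\|\mathcal K\|_{\rm HS}^2$ eigenvalues of $\mathcal K$ lie below $-1/2$. Their eigenfunctions and the constants span a space satisfying (2). □

Since $\int(g-1)^2\le\sup g-1$, the rank is $O(n)$ whenever $g\le1+O(1/n)$. This covers stratified sampling with one point in each of $n$ equal strata, and Latin hypercube sampling in fixed dimension.

For a chain $(B_i)$ and a positive function $q$, the *$q$-error* of cut $i$ is

$$e_i=\int_{B_i}q\Big/\int_{B_{i-1}}q-\tfrac12.$$

A box of depth $i$ is *$D$-regular* if its sides lie in $[D^{-1}2^{-i/d},D2^{-i/d}]$. A chain is *regular* if its boxes are $D$-regular for a constant $D$.

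**Lemma 4.** *Let $0<\gamma\le1$.*

*(a) Suppose $B_I$ is $D$-regular, $\log q$ is $\gamma$-Hölder on $B_I$ with constant $\lambda$, and the $q$-errors satisfy $\sum_{I<i\le J}|e_i|\le1/4$. Then $B_I,\dots,B_J$ are $D'$-regular, where $D'$ depends only on $D,\lambda,\gamma,d$.*

*(b) Suppose $\log\rho$ is $\gamma$-Hölder on the cube. Let $(B_i)$ be the exact chain, and let $(\tilde B_i)_{i\le J}$ be a regular chain for the same bits, with $\rho$-errors $e_i$. Then corresponding faces of $B_J$ and $\tilde B_J$ differ by at most $C\sum_{i\le J}2^{-i/d}|e_i|$.*

*Proof.* (a) Let $\theta_i$ be the fraction of the side kept at step $i$, and let $o_i\le\lambda$ be the oscillation of $\log q$ on $B_{i-1}$. Both $\theta_i/(\frac12+e_i)$ and $(1-\theta_i)/(\frac12-e_i)$ lie in $[e^{-o_i},e^{o_i}]$.

The second relation gives $\theta_i\le1-e^{-\lambda}/4$. So the diameters decay geometrically, and $\sum_io_i\le C$. The first relation then gives

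$$\sum_i|\log2\theta_i|\le\sum_i(o_i+4|e_i|)\le C.$$

Each coordinate is cut $(i-I)/d+O(1)$ times between steps $I$ and $i$, which proves (a).

(b) By (a), both chains are $D$-regular for some $D$. Identify a box $B=\prod_k[a_k,b_k]$ with the vector of its $2d$ endpoints. The $D$-regular boxes of a given depth then form a convex set.

Consider such a box before step $i$, which cuts coordinate $j$, and put $\vartheta=2^{-\gamma i/d}$. On this box, $\rho$ is constant up to a factor $1+O(\vartheta)$. The median $y$ solves

$$\int_{B\cap\{x_j\le y\}}\rho-\tfrac12\int_B\rho=0,$$

and it lies within $O(\vartheta)(b_j-a_j)$ of the midpoint.

Let $g(x_j)$ be the integral of $\rho$ over the section of $B$ at $x_j$. Implicit differentiation gives

$$\frac{\partial y}{\partial a_j}=\frac{g(a_j)}{2g(y)}=\frac12+O(\vartheta),\qquad\frac{\partial y}{\partial b_j}=\frac{g(b_j)}{2g(y)}=\frac12+O(\vartheta).$$

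For any other face, the derivative is $\pm1/(2g(y))$ times the difference between the integrals of $\rho$ over the parts of that face below and above $y$. All sides are comparable, so this derivative is $O(\vartheta)$.

Thus an exact step is $(1+C\vartheta)$-Lipschitz in the maximum norm of the endpoints. A cut with error $e_i$ lies within $C2^{-i/d}|e_i|$ of the median. The distance $z_i$ between the chains therefore satisfies $z_0=0$ and

$$z_i\le(1+C2^{-\gamma i/d})z_{i-1}+C2^{-i/d}|e_i|.$$

The product $\prod_i(1+C2^{-\gamma i/d})$ converges, and (b) follows. □

For a function $G$ of a bit sequence, let $\partial_iG$ be its value with $\omega_i=1$ minus its value with $\omega_i=0$. Put $\partial_S=\prod_{i\in S}\partial_i$, and

$$\|G\|_*=\sup_{\#S\le s}\ \|\partial_SG\|_\infty\prod_{i\in S}2^{i/d}.$$

Let $\mathcal P$ be the space of real polynomials in $d$ variables of degree at most $\lceil r\rceil$, with the supremum norm on $[0,1]^d$.

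**Lemma 5.** *There are $\varepsilon_0,C>0$, depending only on $d,s,r$, with the following property. For all $P,p,p'\in\mathcal P$ with $\|p-1\|\le\varepsilon_0$ and $\|p'-1\|\le\varepsilon_0$,*

$$\|P\circ\tau_p\|_*\le C\|P\|,\qquad\|P\circ\tau_p-P\circ\tau_{p'}\|_*\le C\|P\|\,\|p-p'\|.$$

*Proof.* Fix $S$ and the bits outside $S$. We continue the bisection holomorphically to complex values $|\omega_i|<4\cdot2^{i/d}$, $i\in S$, and to complex polynomials with $\|p-1\|<4\varepsilon_0$. On this domain,

$$\sum_{i\ge1}2^{-i/d}(1+|\omega_i|)\le Z,$$

where $Z$ depends only on $d$ and $s$.

Describe a box by its lower corner $a$ and its side lengths $v$, starting from $a=0$ and $v=(1,\dots,1)$. We show by induction that

$$|a_j|\le4Z,\qquad|v_j|\le2\cdot2^{-(\text{number of cuts so far in coordinate }j)}. \tag{19}$$

Suppose (19) holds up to step $i$, which cuts coordinate $j$. Then $|v_j|\le4\cdot2^{-i/d}$. Define

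$$g(y_j)=\int_{[0,1]^{d-1}}p(a_1+v_1y_1,\dots,a_d+v_dy_d)\prod_{k\ne j}dy_k.$$

By equivalence of norms, $|p-1|+|\nabla p|\le C\varepsilon_0$ on the complex polydisc of radius $4Z+2$. For small $\varepsilon_0$ and $|y|\le1$, this gives $|g(y)/g(0)-1|\le\zeta$, where $\zeta=C\varepsilon_0|v_j|<1/3$.

The median fraction $\theta$ solves

$$\frac1{g(0)}\Big(\int_0^\theta g-\frac12\int_0^1g\Big)=0.$$

On the disc $|\theta-\frac12|\le\frac12$, the left side differs from $\theta-\frac12$ by at most $3\zeta/2$. By Rouché's theorem there is exactly one root in the disc, and it is simple. It depends holomorphically on $(a,v,p)$ and satisfies $|\theta-\frac12|\le3\zeta/2$.

Now update

$$a_j\leftarrow a_j+\omega_i\theta v_j,\qquad v_j\leftarrow v_j\big(\theta+\omega_i(1-2\theta)\big).$$

For real $p$ and bits in $\{0,1\}$, this is the exact bisection step. In general,

$$|\theta+\omega_i(1-2\theta)|\le\tfrac12\big(1+C\varepsilon_02^{-i/d}(1+|\omega_i|)\big).$$

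The product of the bracketed factors over all steps is at most $e^{C\varepsilon_0Z}$, which is at most 2 for small $\varepsilon_0$. The increments of $a_j$ sum in absolute value to at most $\sum_i4\cdot2^{-i/d}|\omega_i|\le4Z$. This proves (19).

The corners converge uniformly, so $\tau_p(\omega)$ has a holomorphic extension bounded by $4Z$. Hence $P(\tau_p(\omega))$ is holomorphic and bounded by $C\|P\|$.

The difference $\partial_S(P\circ\tau_p)$ is the integral over $[0,1]^S$ of the mixed derivative in $(\omega_i)_{i\in S}$. Cauchy's estimate on discs of radii $2^{i/d}$ bounds this derivative by $C\|P\|\prod_{i\in S}2^{-i/d}$, which is the first claim. One more Cauchy estimate, with radius $\varepsilon_0$ in the direction $(p-p')/\|p-p'\|$ along the segment from $p'$ to $p$, gives the second. □
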